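\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Threshold for Stabilizing Random Functional Patterns at a Prescribed Rate in Positive Pseudorandom Oscillator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
An oscillator network that serves several functions must hold several patterns of synchrony with one set of couplings. For Kuramoto networks with nonnegative weights, Menara, Baggio, Bassett and Pasqualetti gave sufficient conditions for a pattern to be an equilibrium, a convex program to assign several patterns, and a heuristic to stabilize them. Here we give a necessary and sufficient condition for joint feasibility and stability, and determine how many patterns with independent uniform phases can be assigned. Consider a pseudorandom graph with $n$ nodes and degree $d\ge n^c$, weights in $[0,1]$, and a required convergence rate $d^b$, where $0\le b<1$ and the centered natural frequencies are at most $d^b$ in magnitude. We prove that the problem has a sharp threshold at $(1-b)(\log d)/\mc I$ patterns, for an explicit constant $\mc I\approx0.270$. The upper bound holds on every graph, and an explicit design attains it. Pruning all negatively correlated interconnections cannot go beyond about $1.44\log d$ patterns, against the optimal $3.70\log d$ at unit rate. Dropping either positivity or stability allows polynomially many patterns. If no rate is prescribed, we determine the capacity of the complete graph within a factor of two.

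\section*{Introduction}
The function of a rhythmic system often resides in the phase relations among its parts. In an associative memory, for instance, each memory is a different set of relations, and all of them must be attractors of the same network. When the interactions are physically constrained to be cooperative, it is not clear how many prescribed relations can coexist.

We study this question in the framework of Menara, Baggio, Bassett and Pasqualetti \cite{MBBP}. Let $\mc G=(\mc O,\mc E)$ be a simple undirected graph on $\mc O=\{1,\dots,n\}$, with $0/1$ adjacency matrix $G$ and average degree $d>0$. The oscillators obey
\begin{equation}\label{eq:kuramoto}
\dot\theta_i=\omega_i+\sum_{j=1}^n A_{ij}\sin(\theta_j-\theta_i),\qquad \theta_i\in\T=\R/2\pi\mathbb Z .
\end{equation}
Weight matrices $A$ are always symmetric and supported on $\mc E$, and the network is \emph{positive} if $A_{ij}\ge0$. We use a rotating frame in which $\sum_i\omega_i=0$.

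The targets are $\ell$ configurations $\theta^1,\dots,\theta^\ell\in\T^n$. Write $x^\mu_{ij}=\theta^\mu_j-\theta^\mu_i$. The \emph{functional pattern} of $\theta^\mu$ is the matrix of correlations $\cos x^\mu_{ij}$, and we also call $\theta^\mu$ itself a pattern. The patterns are \emph{feasible} for $A$ if they are phase-locked solutions, that is,
\begin{equation}\label{eq:feasible}
\omega_i+\sum_jA_{ij}\sin x^\mu_{ij}=0\qquad\text{for all } i,\mu .
\end{equation}
The Jacobian at $\theta^\mu$ is $-L^\mu(A)$, where $v^\tp L^\mu(A)v=\sum_{\{i,j\}\in\mc E}A_{ij}\cos x^\mu_{ij}\,(v_i-v_j)^2$. The slowest local convergence rate, modulo rotations, is
\[
\rate(A)=\min_\mu\ \min_{v\perp\one,\ \|v\|=1}v^\tp L^\mu(A)v .
\]
We call the patterns \emph{stable} if $\rate(A)>0$. Scaling $A$ and $\omega$ together only rescales time, so whenever a rate is prescribed we normalize the weights to be at most $1$.

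For positive networks, Ref.~\cite{MBBP} proves sufficient conditions for the feasibility of one pattern, a sufficient condition for instability, and a stability criterion on cycles. It assigns several patterns by imposing the equations \eqref{eq:feasible} together, with no guarantee of stability. Its stabilization heuristic is guaranteed to work only if every interconnection with $\cos x_{ij}<0$ can be removed. A general stability condition, and an understanding of which networks admit many prescribed equilibria, are left open there. When can a collection of patterns be made feasible and stable? How large can a typical collection be? Is anything lost by pruning? We answer the first question for every graph. We answer the other two for uniformly random patterns on pseudorandom graphs, with the exact constant when a rate is prescribed.

Other work on weight design concerns one phase-cohesive state \cite{FDP} or twisted states of circulant networks \cite{YTT,KF}, and stability with phase differences beyond $\pi/2$ has been analyzed for given weights \cite{BDF}. In the literature on oscillator memories, surveyed in Ref.~\cite{AP}, continuous phase patterns are stored with complex weights, which supply an adjustable phase lag on each edge \cite{Cook,ST}. Positive honeycomb networks have exponentially many stable states \cite{OGV}, but these states are fixed by the graph and cannot be prescribed. We optimize over all admissible weights, as Gardner did for binary neurons \cite{Gardner}. To our knowledge, the order of growth of this capacity was not known for positive Kuramoto networks.

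\section*{Analytical results}

\subsection*{Feasible and stable functional patterns in positive networks}
We begin with an exact condition, valid for all graphs, frequencies and patterns. It is an application of standard convex duality, and it identifies the obstruction that we quantify afterwards.

\begin{theorem}[Joint feasibility and stability]\label{thm:alt}
There exists $A\ge0$ for which $\theta^1,\dots,\theta^\ell$ are feasible and stable if and only if there are no vectors $v_i^\mu\in\R^n$ and numbers $z_i^\mu$ satisfying:
\begin{itemize}
\item[(i.a)] $\sum_\mu\big[\cos x_{ij}^\mu\,\|v_i^\mu-v_j^\mu\|^2+\sin x^\mu_{ij}\,(z_j^\mu-z_i^\mu)\big]\le0$ for all $\{i,j\}\in\mc E$;
\item[(i.b)] $\sum_{i,\mu}\omega_iz_i^\mu\ge0$;
\item[(i.c)] the inequality in (i.b) is strict, or $v_i^\mu\ne v_j^\mu$ for some $i,j,\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that both $A$ and $(v,z)$ exist, and let $X^\mu$ be the Gram matrix of $v^\mu_1,\dots,v^\mu_n$. Multiply (i.a) by $A_{ij}$ and sum over the edges. By \eqref{eq:feasible},
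\[
\sum_\mu\tr\big(L^\mu(A)X^\mu\big)+\sum_{i,\mu}\omega_iz_i^\mu\le0 .
\]
Stability, (i.b) and (i.c) make the left side positive, a contradiction.

Conversely, suppose that no such $A$ exists. Let $\mc P$ be the polyhedron of nonnegative solutions of \eqref{eq:feasible}. If $\mc P$ is empty, Farkas' lemma gives $z$ satisfying (i.a) with $v=0$ and satisfying (i.b) strictly. Otherwise, the convex set $\{(L^\mu(A)|_{\one^\perp})_\mu:A\in\mc P\}$ misses the open cone of positive definite tuples. A separating hyperplane gives matrices $X^\mu\succeq0$, not all zero, with $X^\mu\one=0$ and $\sum_\mu\tr(L^\mu(A)X^\mu)\le0$ on $\mc P$. Write $X^\mu$ as the Gram matrix of vectors $v_i^\mu$. These vectors satisfy (i.c). Linear programming duality, applied to the maximum of $\sum_\mu\tr(L^\mu(A)X^\mu)$ over $\mc P$, gives $z$ satisfying (i.a) and (i.b).
\end{proof}

The cut obstruction behind the structural balance test of Ref.~\cite{MBBP} is the case where $z=0$ and $v$ is the indicator of a set of oscillators. For random patterns the decisive choice is instead $v_i^\mu=(\cos\theta_i^\mu,\sin\theta_i^\mu)$. Let $x_{ij}=(x^1_{ij},\dots,x^\ell_{ij})$ and define
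\[
h(y)=\cos y\,(1-\cos y),\qquad S(x)=\sum_{\mu=1}^\ell h(x^\mu)\quad\text{for } x\in\T^\ell .
\]
Adding the values of the quadratic form $L^\mu(A)$ at $\cos\theta^\mu$ and $\sin\theta^\mu$, and summing over $\mu$, we obtain
\begin{equation}\label{eq:test}
L^\mu(A)\succeq0\ \text{ for all }\mu\quad\Longrightarrow\quad\sum_{\{i,j\}\in\mc E}A_{ij}S(x_{ij})\ge0 .
\end{equation}
For one pattern, this inequality is a known tool in the study of global synchronization \cite{LXB,KST}.

\subsection*{A limit on the number of compatible stable patterns}
From now on the patterns are \emph{random}: all $\theta_i^\mu$ are independent and uniform on $\T$. Logarithms are natural. Define
\begin{equation}\label{eq:I}
M(\lambda)=\frac1\pi\int_0^\pi e^{\lambda h(y)}\,dy,\qquad \mc I=-\log\min_{\lambda\ge0}M(\lambda).
\end{equation}
The minimum is attained at some $\lambda_*\in(0,2)$ (see Methods). We have $0<\mc I<\log2$, because $M'(0)=-\frac12$ and $h\ge0$ on $[0,\frac\pi2]$. Numerically, $\lambda_*\approx1.40$, $\mc I\approx0.270$ and $1/\mc I\approx3.70$. The proofs do not use these three values.

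\begin{theorem}[Upper bound on every graph]\label{thm:upper}
For any graph and $\ell$ random patterns:
\begin{itemize}
\item[(ii.a)] for each $\varrho>0$, the probability that some $A$ with entries in $[0,1]$ has $\rate(A)\ge\varrho$ is at most $2d\,e^{-\mc I\ell}/\varrho$;
\item[(ii.b)] the probability that some nonzero $A\ge0$ has $L^\mu(A)\succeq0$ for all $\mu$ is at most $|\mc E|\,e^{-\mc I\ell}$.
\end{itemize}
If the designer may also move each target phase by at most $\eta$, both bounds hold with $\mc I-8\eta$ in place of $\mc I$.
\end{theorem}

\begin{proof}
Let $Z=\sum_{\mc E}e^{\lambda_*S(x_{ij})}$, so that $\E Z=|\mc E|e^{-\mc I\ell}$. In case (ii.a), inequality \eqref{eq:test} and $1+y\le e^y$ give
\[
\tfrac12(n-1)\varrho\le\tfrac12\tr L^1(A)\le\sum_{\mc E}A_{ij}\le\sum_{\mc E}A_{ij}\big(1+\lambda_*S(x_{ij})\big)\le Z .
\]
In case (ii.b), inequality \eqref{eq:test} forces $S(x_{ij})\ge0$ on some edge, so $Z\ge1$. Both claims follow from Markov's inequality. Finally, $|h'|\le2$, so moving the phases changes each $S(x_{ij})$ by at most $4\eta\ell$ and multiplies $Z$ by at most $e^{8\eta\ell}$.
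\end{proof}

The natural frequencies play no part in this bound, so tuning them cannot circumvent it.

\subsection*{A design that attains the limit}
Theorem \ref{thm:upper} tests only two directions per pattern and ignores the equations \eqref{eq:feasible}. Our main result is that it is nevertheless tight.

Fix $c>0$. A sequence of graphs with $n\to\infty$ is \emph{$c$-pseudorandom} if all degrees are $(1+o(1))d$, uniformly over the nodes, and
\begin{equation}\label{eq:pseudo}
\Big\|G-\frac dn\one\one^\tp\Big\|\le d\,n^{-c}.
\end{equation}
Testing \eqref{eq:pseudo} on $e_i-e_j$ for an edge $\{i,j\}$ shows that $d\ge n^c$. Examples, for suitable $c$, are complete graphs, Paley graphs, and typical Erd\H{o}s--R\'enyi graphs of degree $n^a$ with $0<a<1$. We say that an event holds \emph{with high probability} if its probability tends to $1$.

\begin{theorem}[Sharp threshold]\label{thm:main}
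Fix $b\in[0,1)$ and $\varepsilon\in(0,1)$. Consider $\ell$ random patterns on $c$-pseudorandom graphs. The following hold with high probability.
\begin{itemize}
\item[(iii.a)] If $\ell\le(1-\varepsilon)(1-b)(\log d)/\mc I$, then for every zero-mean $\omega$ with $\|\omega\|_\infty\le d^b$ there are weights $0<A_{ij}\le1$, $\{i,j\}\in\mc E$, for which all patterns are feasible and $\rate(A)\ge d^b$.
\item[(iii.b)] If $\ell\ge(1+\varepsilon)(1-b)(\log d)/\mc I$, then no weights in $[0,1]$ satisfy $\rate(A)\ge d^b$.
\end{itemize}
\end{theorem}

Part (iii.b) follows from (ii.a) with $\varrho=d^b$. Part (iii.a) is proved in Methods with the weights
\begin{equation}\label{eq:design}
A_{ij}=\tfrac12\Big(\min\big\{1,e^{\lambda(S(x_{ij})-2\gamma\ell)}\big\}+\zeta+\alpha_{ij}\Big),\qquad\{i,j\}\in\mc E,
\end{equation}
where $\lambda$ is slightly larger than $\lambda_*$ and $\gamma=M'(\lambda)/M(\lambda)$. The first term is an exponential tilt, as in Cram\'er's theorem, just strong enough to satisfy \eqref{eq:test}. We show that it stabilizes all other directions as well. The correction $\alpha$ is found by solving one linear system, and makes \eqref{eq:feasible} hold exactly. The small constant $\zeta>0$ keeps the corrected weights positive.

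\subsection*{The roles of positivity and stability}
The logarithmic limit is caused by the two requirements together.

\begin{theorem}[Relaxing either requirement]\label{thm:relax}
Consider $\ell\le d^{1/(2t+6)}$ random patterns on $c$-pseudorandom graphs, where $t=\lceil1/(2c)\rceil$. With high probability, for every zero-mean $\omega$ with $\|\omega\|_\infty\le1$:
\begin{itemize}
\item[(iv.a)] some weights in $(0,1]$ make all patterns feasible;
\item[(iv.b)] some weights in $[-1,1]$ make all patterns feasible, with $\rate(A)\ge d/(20\ell)$.
\end{itemize}
\end{theorem}

The proof is in Methods, and we have not optimized the exponent. By (ii.b) and (iv.a), there is a wide range of $\ell$ in which the multiple-pattern program of Ref.~\cite{MBBP} is solvable, yet each of its nonzero solutions leaves some target linearly unstable.

\section*{Applications to complex networks}

\subsection*{Memory in all-to-all excitatory networks}
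On the complete graph, with identical oscillators, weights in $[0,1]$ and unit rate, Theorem \ref{thm:main} places the threshold at $(\log n)/\mc I\approx3.70\log n$ random patterns. By (ii.a), accepting any rate $n^{-o(1)}$ does not change this constant.

Suppose now that neither a rate nor a bound on the weights is imposed. Rescaling $A$ and $\omega$ in (iii.a) shows that, with high probability, $(1-\varepsilon)(\log n)/\mc I$ patterns can be made feasible and stable for arbitrary natural frequencies. By (ii.b), $(2+\varepsilon)(\log n)/\mc I$ patterns cannot. The same argument gives a capacity of order $\log n$ on all $c$-pseudorandom graphs.

\subsection*{Pruning negatively correlated interconnections}
Suppose that a design retains only edges with $\cos x^\mu_{ij}\ge0$ for all $\mu$. This is the case covered by the Gerschgorin argument of Ref.~\cite{MBBP}, and by phase cohesiveness \cite{FDP}. An oscillator of minimum degree has such an edge with probability at most $d\,2^{-\ell}$, and an isolated oscillator rules out stability. Hence these designs fail with high probability once $\ell\ge(1+\varepsilon)\log_2d$ and $d\to\infty$.

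On pseudorandom graphs at unit rate, the design \eqref{eq:design} exceeds this limit by the factor $(\log2)/\mc I\approx2.57$. Interconnections with phase differences beyond $\pi/2$ are therefore necessary to reach capacity.

\section*{Contribution and future directions}
We have replaced the one-sided conditions of Ref.~\cite{MBBP} for general positive networks with an exact condition for any number of patterns. For uniformly random patterns on pseudorandom graphs, we have also found how many can be assigned at a prescribed rate, with a design that is provably stable and asymptotically optimal.

The results have limits. Without a prescribed rate, our bounds on the complete graph differ by a factor of two, and we do not know whether very slowly converging networks can exceed $(\log n)/\mc I$. Stability is local, and we say nothing about basins of attraction or spurious states. Correlated or nonuniform patterns, and graphs of small degree or poor expansion, may have different thresholds.

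\section*{Methods}
Integrals over $\T$ and $\T^\ell$ use the uniform probability measure, and $\widehat K(k)=\int K(x)e^{-\mathrm ik\cdot x}dx$ for $k\in\mathbb Z^\ell$. Unmarked norms are Euclidean or operator norms. The graphs are $c$-pseudorandom, $\Delta=(1+o(1))d$ is the maximum degree, and $n$ is large. The letter $C$ denotes constants that depend at most on $c$. We write $\theta_i=(\theta_i^1,\dots,\theta_i^\ell)$.

Given $\theta_i$, the differences $x_{ij}$, $j\ne i$, are independent and uniform. Hence, if $|\varphi|\le1$, $\int\varphi^2\le\sigma$ and $d\sigma\ge\log^2n$, Bernstein's inequality and a union bound give
\begin{equation}\label{eq:bern}
\max_i\Big|\sum_jG_{ij}\Big(\varphi(x_{ij})-\int\varphi\Big)\Big|\le\sqrt{d\sigma}\,\log n
\end{equation}
with probability at least $1-n^{-3}$. We apply \eqref{eq:bern} to $O(n^2)$ functions at most.

\subsection*{Fourier modes of the tilted weights}
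The first lemma shows that, once the tilt passes the test \eqref{eq:test}, no other Fourier mode is unstable.

\begin{lemma}\label{lem:modes}
The function $M$ has a unique minimizer $\lambda_*$, and $\lambda_*\in(0,2)$. For $\lambda\in(\lambda_*,2)$, let $f=e^{\lambda h}/M(\lambda)$ and
\[
f_k=\int_\T f(y)\cos ky\,dy,\qquad a_k=\int_\T f(y)\cos y\cos ky\,dy=\tfrac12(f_{k-1}+f_{k+1}).
\]
Then $a_0>0$, and there is $g=g(\lambda)\in(0,1)$ such that $|f_k|\le1-g$ and $|a_k|\le(1-g)a_0$ for all integers $k\neq0$.
\end{lemma}

\begin{proof}
The integrals of $\cos y,\dots,\cos^4y$ over $[0,\frac\pi2]$ are $1,\frac\pi4,\frac23,\frac{3\pi}{16}$. We have $he^{2h}\ge h+2h^2$ on $[0,\frac\pi2]$, and $he^{2h}\ge-\frac1{2e}$ everywhere. Therefore
\[
\pi M'(2)\ge\Big(\frac{5\pi}8-\frac53\Big)-\frac\pi{4e}>0.296-0.289>0 .
\]
Since $M$ is strictly convex and $M'(0)<0$, the first claim follows.

Fix $\lambda\in(\lambda_*,2)$ and write $M=M(\lambda)$. Then $a_1>0$ and $a_0-a_1=\gamma:=M'(\lambda)/M>0$. On $[0,\pi]$, the function $e^{\lambda h}$ increases from $1$ to $e^{\lambda/4}$ and then decreases, so its total variation is at most $V=2e^{\lambda/4}-1$. Integration by parts gives $\pi M|f_k|\le V/k$ for $k\ge1$. On the other hand,
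\[
\pi Ma_1\ge\int_0^{\pi/2}(1+\lambda h(y))\cos^2y\,dy=\frac\pi4+\lambda\Big(\frac23-\frac{3\pi}{16}\Big)>\frac38V .
\]
The last inequality holds at $\lambda=0$, where $\frac\pi4>\frac38$, and at $\lambda=2$, where the left side exceeds $0.94$ and the right side is below $0.87$. It holds in between because $V$ is convex in $\lambda$.

It follows that $|f_3|<a_1$, and that $\pi M|a_k|\le\frac12(\frac12+\frac14)V<\pi Ma_1$ for $k\ge3$. Since $f_1=a_0$, also $|a_2|\le\frac12(a_0+a_1)$. Thus $|a_k|\le a_0-\gamma/2$ for all $k\ne0$. Finally, $f$ is a density, so $|f_k|<1$ for $k\ne0$ and $f_k\to0$. Hence $\sup_{k\neq0}|f_k|<1$.
\end{proof}

\subsection*{Norms of random kernel matrices on a graph}
For a kernel $K$ on $\T^\ell$, let $X_K$ be the block matrix with blocks $G_{ij}K(x_{ij})$. These blocks are dependent. We bound the norm by decoupling and matrix concentration, an approach used for kernel matrices in Refs.~\cite{KRM,FZ}. We need the leading constant to be $1$, so we give the argument in full.

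\begin{lemma}\label{lem:kernel}
Let $K$ be a continuous even function from $\T^\ell$ to the real symmetric $q\times q$ matrices, with $q\le n$. Suppose that $\|K(x)\|\le1$, $\int\|K\|^2\le\sigma$ and $d\sigma\ge\log^2n$. Let $\kappa=\sup_k\|\widehat K(k)\|$. For each fixed $\eta\in(0,1)$, with probability $1-o(1/n)$ uniformly in $K$,
\[
\|X_K\|\le(1+\eta)d\kappa+C\sqrt{d\sigma}\,\log n .
\]
\end{lemma}

\begin{proof}
Put $\tau=\lceil\log^2n\rceil$ and $\|Y\|_{(u)}=(\E\|Y\|^u)^{1/u}$.

\emph{Step 1: Rudelson's inequality \cite{Rudelson}.} Let $Y_i$ be at most $n$ independent bounded random operators from $\R^q$ to a Hilbert space. Then
\begin{equation}\label{eq:rud}
\Big\|\sum_iY_iY_i^*\Big\|_{(\tau)}^{1/2}\le\Big\|\sum_i\E Y_iY_i^*\Big\|^{1/2}+C\log n\,\Big\|\max_i\|Y_i\|\Big\|_{(2\tau)} .
\end{equation}
We recall the derivation. For symmetric $D\times D$ matrices $H_i$ and independent uniform signs $\epsilon_i$, Theorem 4.1 of Ref.~\cite{Tropp} gives
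\[
\mathbb P\Big(\Big\|\sum_i\epsilon_iH_i\Big\|\ge u\Big)\le2D\exp\Big(-\frac{u^2}{2\|\sum_iH_i^2\|}\Big).
\]
Given the $Y_i$, the operators $H_i=Y_iY_i^*$ act on a space of dimension at most $n^2$, and $\|\sum H_i^2\|\le\max_i\|Y_i\|^2\,\|\sum H_i\|$. Let $Q=\|\sum H_i\|_{(\tau)}$. Symmetrization, integration of the tail, and the Cauchy--Schwarz inequality yield
\[
Q\le\Big\|\sum\E H_i\Big\|+2\Big\|\sum\epsilon_iH_i\Big\|_{(\tau)}\le\Big\|\sum\E H_i\Big\|+C\log n\,\Big\|\max_i\|Y_i\|\Big\|_{(2\tau)}\sqrt Q .
\]
Solving for $\sqrt Q$ gives \eqref{eq:rud}.

\emph{Step 2: a fixed cut.} Fix $U\subseteq\mc O$. Let $B_U$ and $G_U$ be the submatrices of $X_K$ and $G$ with rows in $U$ and columns outside $U$. Let $Y_i$ be the transpose of the $i$-th block row of $B_U$. Then $\|B_U\|^2=\|\sum_{i\in U}Y_iY_i^*\|$ and
\[
\|Y_i\|^2\le R_i:=\sum_jG_{ij}\|K(x_{ij})\|^2 .
\]
Since $e^y\le1+2y$ on $[0,1]$, we have $\E e^{R_i}\le e^{2\Delta\sigma}$. Hence $\|\max_iR_i\|_{(\tau)}\le C(d\sigma+\log n+\tau)\le Cd\sigma$.

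Condition on $(\theta_j)_{j\notin U}$. The $Y_i$ are then independent. The conditional mean of $\sum Y_iY_i^*$ has blocks $Z_j^*Z_{j'}$, where
\[
Z_j:\R^q\to\R^U\otimes L^2(\T^\ell;\R^q),\qquad (Z_jv)(i,\xi)=G_{ij}K(\theta_j-\xi)v .
\]
Its norm is therefore $\|\sum_{j\notin U}Z_jZ_j^*\|$. The $Z_j$ are independent and satisfy $\|Z_j\|^2\le\Delta\sigma$. Moreover, $\sum_j\E Z_jZ_j^*=G_UG_U^\tp\otimes T^2$, where $T$ is convolution with $K$, a self-adjoint operator of norm $\kappa$. Apply \eqref{eq:rud} conditionally to the $Y_i$, use Minkowski's inequality, and apply \eqref{eq:rud} to the $Z_j$. This gives
\[
\|B_U\|_{(2\tau)}\le\kappa\|G_U\|+C\sqrt{d\sigma}\,\log n .
\]

\emph{Step 3: averaging over cuts.} Choose $U$ uniformly among all subsets. Each edge is cut with probability $\frac12$. Padding $B_U$ with zeros, we thus have $X_K=2\E_U(B_U+B_U^\tp)$, and $\|B_U+B_U^\tp\|=\|B_U\|$. The norm of $G_U$ is at most its largest row or column sum, so Hoeffding's inequality gives $\E_U\|G_U\|\le\Delta/2+C\sqrt{d\log n}$. Since $\kappa\le\sqrt\sigma$,
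\[
\|X_K\|_{(2\tau)}\le\Delta\kappa+C\sqrt{d\sigma}\,\log n .
\]
By Markov's inequality, $\|X_K\|$ exceeds $1+\eta/2$ times this bound with probability at most $(1+\eta/2)^{-2\tau}=o(1/n)$.
\end{proof}

\subsection*{Stability of weights that depend on the phase differences}

\begin{lemma}\label{lem:stable}
Fix $g\in(0,1)$ and let $\ell\le n$. Let $w:\T^\ell\to[-1,1]$ be continuous and even, with $\int w^2\le\sigma$ and $d\sigma\ge\log^2n$. Put $K_\mu(x)=w(x)\cos x^\mu$. Suppose that, for all $\mu$,
\[
\widehat K_\mu(0)=m>0,\qquad\sup_{k\ne0}|\widehat K_\mu(k)|\le(1-g)m,\qquad\sqrt{d\sigma}\,\log n=o(dm).
\]
Then $W_{ij}=G_{ij}w(x_{ij})$ satisfies $\rate(W)\ge gdm/2$ with high probability.
\end{lemma}

\begin{proof}
We have
\[
L^\mu(W)=\diag\Big(\sum_jG_{ij}K_\mu(x_{ij})\Big)-mG-X_{K_\mu-m}.
\]
By \eqref{eq:bern}, the entries of the diagonal matrix are $(1+o(1))dm$. By \eqref{eq:pseudo}, the quadratic form of $mG$ is $o(dm)$ on unit vectors orthogonal to $\one$. Lemma \ref{lem:kernel}, applied to $(K_\mu-m)/2$ with $\eta=g/4$, bounds the norm of the last term by $(1-3g/4+o(1))dm$. A union bound over $\mu$ completes the proof.
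\end{proof}

We also use a perturbation bound. If $A'$ is any weight matrix, then $\|L^\mu(A')\|\le2\Delta\max|A'_{ij}|$, so
\begin{equation}\label{eq:perturb}
\rate(W+A')\ge\rate(W)-2\Delta\max_{i,j}|A'_{ij}| .
\end{equation}

\subsection*{Enforcing exact feasibility with a uniformly small correction}
To preserve positivity, the correction must be small on every edge.

\begin{lemma}\label{lem:correct}
Let $\ell\le d^{1/3}$ and $t=\lceil1/(2c)\rceil$. With high probability, for all $r_1,\dots,r_n\in\R^\ell$ with $\sum_ir_i=0$, there is a weight matrix $\alpha$ such that
\[
\sum_j\alpha_{ij}\sin x_{ij}^\mu=r_i^\mu\ \text{ for all }i,\mu,\qquad\max_{i,j}|\alpha_{ij}|\le\frac{C\ell^{t+1}}d\max_{i,\mu}|r_i^\mu| .
\]
\end{lemma}

\begin{proof}
Let $s(x)=(\sin x^\mu)_\mu$ and $s_{ij}=s(x_{ij})=-s_{ji}$. We seek $\alpha_{ij}=G_{ij}s_{ij}^\tp(z_i-z_j)$ with $z_i\in\R^\ell$. This matrix is symmetric, and the equations become $Hz=r$, where
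\[
(Hz)_i=D_iz_i-\sum_jG_{ij}s_{ij}s_{ij}^\tp z_j,\qquad D_i=\sum_jG_{ij}s_{ij}s_{ij}^\tp .
\]

\emph{Solvability.} Put $N(x)=s(x)s(x)^\tp-\frac12I_\ell$, so that $H=\diag(D_i)-\frac12G\otimes I_\ell-X_N$. Write $E_{\mu\nu}$ for the matrix units. The nonzero Fourier coefficients of $N$ are $-\frac14E_{\mu\mu}$, at $k=\pm2e_\mu$, and $\pm\frac14(E_{\mu\nu}+E_{\nu\mu})$, at $k=\pm e_\mu\pm e_\nu$ with $\mu\neq\nu$. Each has norm $\frac14$. Lemma \ref{lem:kernel}, applied to $N/\ell$ with $\sigma=1$ and $\eta=\frac1{10}$, gives
\[
\|X_N\|\le0.275\,d+C\ell\sqrt d\log n=(0.275+o(1))d .
\]
Applying \eqref{eq:bern} to each entry gives $\max_i\|D_i-\frac d2I_\ell\|=o(d)$. Together with \eqref{eq:pseudo}, these bounds show that $H\succeq d/5$ on the subspace $\{\sum_iz_i=0\}$. This subspace is invariant, because $H$ is symmetric and vanishes when all $z_i$ are equal. So $Hz=r$ has a solution in it. With $R=\max_i\|r_i\|$ and $y_i=\|z_i\|$, this solution satisfies $\|y\|\le5\sqrt nR/d$.

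\emph{Entrywise bound.} Let $P=G/d$, whose row sums are at most $2$. Since $D_i\succeq d/3$ and $\|s_{ij}\|^2\le\ell$, the equation $Hz=r$ implies $y\le(3R/d)\one+3\ell Py$ entrywise. Iterating $t$ times,
\[
\|y\|_\infty\le\frac{3R}d\sum_{u=0}^{t-1}(6\ell)^u+(3\ell)^t\|P^ty\|_\infty .
\]
Write $P=\Pi+E$, with $\Pi=\one\one^\tp/n$ and $\|E\|\le n^{-c}$. Then
\[
P^t=E^t+\sum_{u=0}^{t-1}P^u\,\Pi\,E^{t-1-u}.
\]
Here $\|E^t\|\le n^{-1/2}$, and $\|\Pi v\|_\infty\le n^{-1/2}\|v\|$ for every $v$. Hence $\|P^ty\|_\infty\le2^tn^{-1/2}\|y\|\le5\cdot2^tR/d$, and so $\|y\|_\infty\le C\ell^tR/d$. The claim follows from $|\alpha_{ij}|\le2\sqrt\ell\,\|y\|_\infty$ and $R\le\sqrt\ell\max|r_i^\mu|$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
It remains to prove (iii.a). Weights that serve a collection of patterns also serve its subcollections. We may therefore take $\ell=\lfloor(1-\varepsilon)(1-b)(\log d)/\mc I\rfloor$, which tends to infinity.

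\emph{Choice of the tilt.} As $\lambda\downarrow\lambda_*$, we have $\gamma=M'(\lambda)/M(\lambda)\to0$ and $M(\lambda)\to e^{-\mc I}<1$. Fix $\lambda\in(\lambda_*,2)$, independent of $n$, with $e^{-(1+\varepsilon)\mc I}\le M(\lambda)e^{-2\lambda\gamma}\le1$. Set $p=(M(\lambda)e^{-2\lambda\gamma})^\ell\le1$. Then
\begin{equation}\label{eq:dp}
dp\ge d^{\,b+\beta},\qquad\beta=\varepsilon^2(1-b)>0 .
\end{equation}
Let $f$, $f_k$, $a_k$ and $g$ be as in Lemma \ref{lem:modes}, and define
\[
F(x)=\prod_\mu f(x^\mu),\qquad w(x)=\min\{1,pF(x)\}=\min\big\{1,e^{\lambda(S(x)-2\gamma\ell)}\big\}.
\]

\emph{Stability.} Under the density $F$, the score $S$ is a sum of $\ell$ independent bounded variables of mean $\gamma$. By Chebyshev's inequality,
\[
\int|pF-w|\le p\int_{\{S>2\gamma\ell\}}F=o(p).
\]
Hence $K_\mu(x)=w(x)\cos x^\mu$ satisfies, uniformly in $k$ and $\mu$,
\[
\widehat K_\mu(k)=p\,a_{k_\mu}\prod_{\nu\ne\mu}f_{k_\nu}+o(p).
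\]
By symmetry $m=\widehat K_\mu(0)$ does not depend on $\mu$, and $m=(a_0+o(1))p$. If $k\ne0$, then $k_\mu\ne0$ or some other $k_\nu\neq0$. In both cases Lemma \ref{lem:modes} gives
\[
|\widehat K_\mu(k)|\le(1-g)a_0p+o(p)\le(1-g/2)m .
\]
Also $\int w^2\le\int w\le p$. By \eqref{eq:dp} and $d\ge n^c$, Lemma \ref{lem:stable} applies with $\sigma=p$ and with $g/2$ in place of $g$. Set $\zeta=gm/32$ and $W_{ij}=G_{ij}w(x_{ij})$. Then $\rate(W)\ge8d\zeta$ with high probability.

\emph{Feasibility.} Define
\[
r_i^\mu=-2\omega_i-\sum_jG_{ij}\big(w(x_{ij})+\zeta\big)\sin x_{ij}^\mu .
\]
The summand is antisymmetric in $i$ and $j$, so $\sum_ir_i=0$. The function $\varphi=\frac12(w+\zeta)\sin x^\mu$ is odd, and $\zeta\le p\le1$ gives $|\varphi|\le1$ and $\int\varphi^2\le p$. By \eqref{eq:bern}, $|r_i^\mu|\le2d^b+2\sqrt{dp}\log n$ for all $i,\mu$ with high probability. Lemma \ref{lem:correct} and \eqref{eq:dp} then give a correction $\alpha$ with
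\[
\max|\alpha_{ij}|\le C\ell^{t+1}\big(d^{-\beta}+d^{-\beta/2}\log n\big)p=o(p).
\]
Since $\zeta/p\to ga_0/32>0$, we have $|\alpha_{ij}|<\zeta$ for large $n$.

\emph{Conclusion.} Let $A=\frac12(W+\zeta G+\alpha)$, which is the design \eqref{eq:design}. It satisfies \eqref{eq:feasible} by the definition of $r$, and $0<A_{ij}\le\frac12+\zeta\le1$ on every edge. By \eqref{eq:perturb} and \eqref{eq:dp},
\[
\rate(A)\ge\tfrac12(8d\zeta-4\Delta\zeta)\ge d\zeta\ge d^b
\]
for large $n$. None of the random events used depends on $\omega$, so the conclusion holds for all admissible $\omega$ at once. \qed

\subsection*{Proof of Theorem \ref{thm:relax}}
For (iv.a) take $w\equiv\frac12$. For (iv.b) take the Hebbian rule $w(x)=\frac1{2\ell}\sum_\nu\cos x^\nu$. In both cases let $W_{ij}=G_{ij}w(x_{ij})$ and $r_i^\mu=-\omega_i-\sum_jW_{ij}\sin x^\mu_{ij}$. Then $\sum_ir_i=0$, and \eqref{eq:bern} with $\sigma=1$ gives $|r_i^\mu|\le1+\sqrt d\log n$. Lemma \ref{lem:correct} yields $\alpha$ such that $A=W+\alpha$ satisfies \eqref{eq:feasible}, with
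\[
\max|\alpha_{ij}|\le C\ell^{t+1}d^{-1/2}\log n=o(1/\ell).
\]
The weights therefore lie in the stated ranges, which proves (iv.a).

For the Hebbian rule, $w(x)\cos x^\mu$ has mean $m=1/(4\ell)$, and its other Fourier coefficients are at most $1/(8\ell)$ in magnitude. Lemma \ref{lem:stable} with $g=\frac12$ and $\sigma=1$ gives $\rate(W)\ge d/(16\ell)$. Now (iv.b) follows from \eqref{eq:perturb}. \qed

\end{document}
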